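# Posterior Concentration for Bayesian Forests without Sparsity: Bounded Low-Order Interactions of Correlated Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates for Bayesian regression trees with $p>n$ usually rest on the premise that few covariates, or few additive components, matter. We remove this premise for regression functions that are bounded on $[0,1]^p$, are Hölder continuous with smoothness $\alpha\le1$, and have interactions of a fixed order $q$. All covariates and all such interactions may be active. The covariates are random. They may be weakly dependent, as in a well-conditioned Gaussian copula, or strongly dependent through a fixed number of bounded, pervasive factors with Gaussian noise. For $n\le p\le\exp(n^\gamma)$, $\gamma<1$, a version of the forest prior of Ročková and van der Pas concentrates at an explicit polynomial rate, without knowing $q$, $\alpha$ or the design. For Lipschitz functions in the Euclidean metric, this rate is
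$$n^{-1/(3q+2)}+(n^{-1}\log p)^{1/(q+3)}$$
up to powers of $\log n$. A minimax lower bound for uniform covariates matches our rates up to such powers. We also show that a fixed number of trees gives at best a logarithmic worst-case rate, and that some condition on the design is necessary when $q\ge2$.

## 1. Non-parametric Regression Setup

Bayesian additive regression trees [7] are often fitted to thousands of correlated covariates, with little reason to believe that almost all of them are irrelevant. We ask whether they can still be justified in that situation. The data are independent pairs $(X_i,Y_i)$ with
$$Y_i=f_0(X_i)+e_i,\qquad X_i\sim P\ \text{on }[0,1]^p,\qquad e_i\sim\mathcal N(0,1),\qquad 1\le i\le n,$$
where the errors are independent of the covariates.

Ročková and van der Pas [23] proved near-minimax posterior concentration for trees and forests in two regimes. In the first, $f_0$ depends on few covariates. In the second, it is a sum of low-dimensional components, and the squared rate is the sum of their squared rates. Later results for soft trees [18], anisotropic smoothness [16] and optimal trees [25] also rely on sparsity when $p$ is large. So does the minimax theory of high-dimensional interaction models [4, 26], whose rates grow with the number of active components.

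Two lines of work suggest that a bound on $\|f_0\|_\infty$, often treated as a technicality, has more force. Raskutti, Wainwright and Yu [22] found that it accelerates estimation in sparse additive models with independent covariates. For additive functions it amounts to an $\ell_1$ constraint on the components, related to those studied in [27]. On the Boolean cube with the uniform distribution, bounded polynomials of low degree are close to functions of few variables [8]. Eskenazis and Ivanisvili [9] used the Bohnenblust–Hille inequality [6] to learn them from $O(\log p)$ examples; see also [10], and [5] for a counterpart for monotone regression.

Those arguments use orthogonality under a product measure. With correlated covariates, small coefficients need not produce a small function. If the covariates share a factor, $p^{-1}\sum_jx_j$ can have variance of order one although every coefficient tends to zero. Continuous covariates raise a second difficulty, because the number of relevant variables interacts with the resolution at which each must be split.

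### 1.1 Our Contributions

We study bounded Hölder functions of fixed interaction order under the two types of design in Section 2.

First, we show that every such function is close to a small forest (Theorem 3.1). The number of leaves and the number of covariates grow as two different powers of the accuracy. The exponents are the same for independent, weakly dependent and factor designs.

Second, we show that a forest prior with one shared subset of covariates turns this approximation into an adaptive posterior rate (Theorem 4.1).

Third, we prove that both exponents are optimal (Theorem 4.2). This determines the minimax rate over our functions and designs up to powers of $\log n$. To our knowledge, the rate is new, as is its attainability with correlated covariates by any method.

### 1.2 Notation

We write $\|\cdot\|_P$ for the $L_2(P)$ norm, $\|\cdot\|_n$ for its empirical version and $|\cdot|$ for the Euclidean norm. We set $L=\log n$, and $\bar f$ denotes $f$ clipped to $[-1,1]$. Constants $c,C$, and those in $\lesssim$ and $\asymp$, may depend on the fixed parameters $q,\alpha,r,\gamma,\Lambda,d$ and on the prior. They never depend on $n$, $p$ or $f_0$.

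### 1.3 Outline

Section 2 introduces the functions and designs. Section 3 states the approximation theorem, and Section 4 gives its statistical consequences. Section 5 is a discussion. The proofs occupy Sections 6–10.

## 2. Background

A function has *order at most $q$* if it can be written as $\sum_{|S|\le q}f_S(x_S)$ with bounded measurable $f_S$. The number of summands is unrestricted.

**Definition 2.1.** Let $q\ge1$, $0<\alpha\le1$ and $2\le r\le\infty$. The class $\mathcal F=\mathcal F_p(q,\alpha,r)$ consists of the functions of order at most $q$ with
$$|f(x)|\le1,\qquad |f(x)-f(x')|\le\|x-x'\|_r^\alpha\qquad\text{for all }x,x'\in[0,1]^p.$$

The case $r=2$ is the Hölder condition of [23]. The conditions concern $f$ itself, and for $q\ge2$ they do not bound the sum of the norms of its components. For example, if $A$ is symmetric with operator norm at most one, then
$$f_A(x)=(2x-\mathbf 1)'A(2x-\mathbf 1)/(4p)\tag{2.1}$$
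satisfies $|f_A|\le1/4$ and $|f_A(x)-f_A(x')|\le\|x-x'\|_\infty$, so $f_A\in\mathcal F$. For a normalized Hadamard matrix, all pairs interact equally strongly and the absolute coefficients sum to order $\sqrt p$.

We consider two types of design. The first is defined by an Efron–Stein type inequality. Below, $\operatorname{Var}_{\mu_j}g$ is the variance in $x_j\sim\mu_j$ with the other coordinates fixed.

**Definition 2.2 (Regular designs).** $P$ is $\Lambda$-*regular* if there are probability measures $\mu_j$ on $[0,1]$ and $P_S$ on $[0,1]^p$, $|S|\le q$, such that $P_\emptyset=P$, $P\le\Lambda P_S$, and
$$\operatorname{Var}_{P_S}g\le\Lambda\sum_{j\notin S}\int\operatorname{Var}_{\mu_j}g\;dP_{S\cup\{j\}}\tag{2.2}$$
whenever $|S|<q$ and $g$ is bounded and does not depend on $x_S$.

Taking $P_S=P$ covers independent covariates with arbitrary marginals. It also covers every design with $\operatorname{Var}_Pg\le C\sum_j\mathbb E\operatorname{Var}(g\mid X_{-j})$ whose conditional laws of $X_j$ given $X_{-j}$ are at most $C\mu_j$. The freedom to choose $P_S$ accommodates Gaussian copulas, with continuous or discrete marginals.

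**Lemma 2.1.** *Let $Z\sim\mathcal N(m,\Sigma)$, where $\Sigma$ has spectrum in $[1/\Lambda,\Lambda]$ and $\max_j|m_j|\le2\Lambda$. For any measurable $\varphi_j:\mathbb R\to[0,1]$, the law of $(\varphi_j(Z_j))_j$ is regular, with a constant depending only on $\Lambda$ and $q$. One can take $\mu_j$ to be the image of $\mathcal N(0,8\Lambda)$ under $\varphi_j$.*

*Proof.* Section 10. ∎

**Definition 2.3 (Factor designs).** $P$ is a $(\Lambda,d)$-*factor design* if $X_j=\varphi_j(Z_j)$ with strictly increasing $\varphi_j:\mathbb R\to[0,1]$ and $Z=B\xi+W$, where:

- $W\sim\mathcal N(0,\Sigma)$ and $\Sigma$ has spectrum in $[1/\Lambda,\Lambda]$;
- $\xi$ is independent of $W$ and has any distribution on the unit ball of $\mathbb R^d$;
- the rows of $B$ satisfy $|b_j|\le\Lambda$, and the factors are pervasive: $B'B\succeq(p/\Lambda)I_d$.

Here every pair of covariates may have correlation bounded away from zero. For regular designs we put $d=0$.

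Throughout, $n$ is large and $n\le p\le\exp(n^\gamma)$ for a fixed $\gamma<1$. Our rate is
$$\varepsilon_n=n^{-1/(2+\kappa)}+\Big(\frac{\log p}{n}\Big)^{1/(2+\nu)},\tag{2.3}$$
where
$$\kappa=q\max\Big\{2+\frac2r,\ \frac1\alpha\Big\},\qquad \nu=\max\Big\{2+\frac{2(q-1)}r,\ \frac{q-1}\alpha\Big\}.$$
Note that $2\le\nu\le\kappa$.

## 3. On Approximation by Small Forests

A *box* is an intersection of open or closed axis-parallel half-spaces. Its *size* is one plus the number of these half-spaces. A $(K,V)$-*forest* is a sum $\sum_t\beta_t\mathbb 1_{\Omega_t}$ with $|\beta_t|\le1$, whose boxes $\Omega_t$ have total size at most $K$ and together involve at most $V$ covariates.

**Theorem 3.1.** *Let $f\in\mathcal F$.*

*(a) Suppose $P$ is $\Lambda$-regular. Let $0<\eta\le1/2$ and $\ell=\log(e/\eta)$. There is a $(K,V)$-forest $g$ with*
$$K\lesssim\eta^{-\kappa}\ell^{q+1},\qquad V\lesssim\eta^{-\nu}\ell^{q+1},\qquad\|f-g\|_P^2\lesssim\eta^2\ell^{q+1}.$$

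*(b) Suppose $P$ is a $(\Lambda,d)$-factor design, and let $\eta=\varepsilon_n$. There are a set $E$ with $P(E^c)\lesssim n^{-2}$ and a $(K,V)$-forest $g$ with*
$$K\lesssim\eta^{-\kappa}L^{q+1},\qquad V\lesssim\eta^{-\nu}L^{q+3},\qquad\int_E(f-g)^2dP\lesssim\eta^2L^{q+1+d}.$$

*Proof.* Sections 6 and 7. ∎

The proof expands $f$ in Haar products that are recentered according to $P$. The coefficients obey a mixed-norm inequality of Littlewood's type [19] under *every* design. Regularity is used only to pass from small coefficients to a small function. For factor designs, one set of coefficients works for all values of the factor, and the forest recovers the factor by averaging a small pool of covariates.

## 4. Adaptive Dimension Reduction with Forests

### 4.1 Spike-and-Forest Priors

As in [23], a tree is *valid* if it splits at observed values and every leaf contains an observation. Fix $c_0\ge1$ and $a_0,C_T,\lambda_0>0$. The prior $\Pi$ is generated as follows.

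- **(P1)** Draw $s\in\{1,\dots,p\}$ with probability proportional to $c_0^{-s}p^{-a_0s}$, and then a uniform subset $\mathcal S$ of size $s$.
- **(P2)** Draw the number of trees $T\ge1$ with probability proportional to $e^{-C_TT}$.
- **(P3)** Draw leaf counts $K^1,\dots,K^T$ independently from $\mathrm{Poisson}(\lambda_0/T)$ conditioned to be positive.
- **(P4)** Draw tree $t$ uniformly from the valid trees with $K^t$ leaves that split only on $\mathcal S$. If there is none, use a single leaf.
- **(P5)** Give the leaves independent $\mathcal N(0,1)$ heights, and let $f$ be the sum of the trees.

This is the ensemble prior of [23, Section 5.2] with two qualifications. The heights have variance one instead of $1/T$, and an individual tree need not use every covariate in $\mathcal S$. The prior does not involve $q,\alpha,r,d$ or $P$.

### 4.2 Posterior Concentration

**Theorem 4.1.** *Assume (P1)–(P5) and $n\le p\le\exp(n^\gamma)$. Uniformly over $f_0\in\mathcal F$ and over designs that are $\Lambda$-regular or $(\Lambda,d)$-factor designs,*
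$$\mathbb E\,\Pi\Big(\|f-f_0\|_n+\|\bar f-f_0\|_P>\varepsilon_n(\log n)^{3+(q+d)/2}\ \Big|\ (X_i,Y_i)_{i\le n}\Big)\to0 .$$
*The posterior mean of $\bar f$ attains the same rate in $\|\cdot\|_P$, in probability.*

*Proof.* Section 8. ∎

**Theorem 4.2.** *Assume $n\le p\le\exp(n^\gamma)$, and suppose at least $p/2$ of the covariates are independent and uniform on $[0,1]$. Then*
$$\inf_{\hat f}\ \sup_{f_0\in\mathcal F}\ \mathbb P\Big(\|\hat f-f_0\|_P\ge c\,\varepsilon_n/\sqrt{\log n}\Big)\ge\frac12 .$$

*Proof.* Section 9. ∎

Both design classes contain such a distribution. For factor designs, with $\Lambda$ large enough given $d$, take $\Sigma=I$, set half the rows of $B$ to zero, and let $\varphi_j$ be the normal distribution function. The posterior is therefore near-minimax over each class.

**Remark 4.1.** Take $r=2$ and $p$ polynomial in $n$. Up to logarithms, the rate is
$$n^{-\alpha_*/(2\alpha_*+q)},\qquad\alpha_*=\min\{\alpha,1/3\}.$$
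For $\alpha\le1/3$, estimation with all covariates active is thus no harder than estimating a function of $q$ known covariates. For $r=\infty$, the threshold $1/3$ becomes $1/2$.

### 4.3 The Number of Trees and the Design

The prior on $T$ matters. The next bound applies the volume argument of Tan, Agarwal and Yu [24] to the global partition of [23].

**Proposition 4.1.** *Let $P$ be uniform, $N=\lceil T\log n\rceil\le p$ and $f_0=N^{-1}\sum_{j\le N}x_j\in\mathcal F$. Every sum $f$ of $T$ valid trees, clipped or not, satisfies $\|f-f_0\|_P^2\ge1/(12e^2N)$.*

*Proof.* The function $f$ is constant on the cells of a partition into at most $n^T$ boxes. On a cell with sides $s_j$ and volume $v$, the variance of $f_0$ is $\sum_{j\le N}s_j^2/(12N^2)\ge v^{2/N}/(12N)$. By convexity, $\sum v^{1+2/N}\ge n^{-2T/N}\ge e^{-2}$. ∎

The design assumption cannot be replaced by pairwise independence.

**Proposition 4.2.** *Let $q\ge2$, and let $p\ge2n$ be a power of two. There is a design with pairwise independent covariates for which $\inf_{\hat f}\sup_{f_0\in\mathcal F}\mathbb E\|\hat f-f_0\|_P^2\ge1/32$.*

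*Proof.* Let $2X-\mathbf 1$ be uniform on the rows $u_1,\dots,u_p$ of the Sylvester–Hadamard matrix. Its coordinates are pairwise independent. In (2.1), take $A=p^{-1}\sum_is_iu_iu_i'$ with independent random signs $s_i$. Then $f_A=s_i/4$ at the $i$th support point. At least half of these points are unobserved, and their signs are independent of the data. ∎

## 5. Discussion

For bounded Hölder functions of fixed order, and under our design conditions, forests reduce the dimension even when every covariate is active. Two features of the prior explain this. The random number of trees lets the ensemble add up many weak effects. The shared subset charges $\log p$ once per covariate instead of once per leaf, which is why the second term of (2.3) involves $\nu$ instead of $\kappa$.

Boundedness on the whole cube is a substantive assumption: it excludes, for instance, $p^{-1/2}\sum_j(x_j-1/2)$. We have not determined the exact power of $\log n$. The results do not cover growing $q$, unbounded or weak factors, or heights with variance $1/T$. They concern the exact posterior and make no claim about the cost of sampling from it.

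## 6. Proof of Theorem 3.1(a)

### 6.1 An expansion adapted to the design

Replacing $\mu_j$ by its average with Lebesgue measure at most doubles $\Lambda$. We may therefore assume $\mu_j(I)\ge|I|/2$ for every interval $I$.

Let $\mathcal D_l$ be the partition of $[0,1]$ into dyadic intervals of length $2^{-l}$. Choose $l_*$ with $(p^{1/r}2^{-l_*})^\alpha\le\eta$, and round every argument of $f$ down to the left endpoint of its interval in $\mathcal D_{l_*}$. This changes $f$ by at most $\eta$ and preserves its order. From now on $f$ denotes the rounded function. No constant will depend on $l_*$.

Set
$$M_l(t)=\min\{1,(t^{1/r}2^{-l})^\alpha\}.$$
Suppose $x,x'$ agree outside $A\subset\{1,\dots,p\}$, and $x_j,x_j'$ share an interval of $\mathcal D_l$ for each $j\in A$, where $l<l_*$. Then
$$|f(x)-f(x')|\le2M_l(|A|).\tag{6.1}$$

For a dyadic interval $I$ of level below $l_*$, with halves $I^\pm$, define a function and a signed measure by
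$$h_{jI}=\frac{\mu_j(I^-)\mathbb 1_{I^+}-\mu_j(I^+)\mathbb 1_{I^-}}{\mu_j(I)},\qquad \rho_{jI}=\mu_j(\cdot\mid I^+)-\mu_j(\cdot\mid I^-).$$
The $h_{jI}$ are centered and orthogonal in $L_2(\mu_j)$, and $|h_{jI}|\le\mathbb 1_I$. Moreover, $\rho_{jI}$ annihilates constants and $\int h_{jI'}\,d\rho_{jI}=\mathbb 1\{I=I'\}$.

An *index* $\tau$ is a set of at most $q$ pairs $(j,I)$ with distinct $j$. Let $S(\tau)$ be its set of covariates, and put
$$h_\tau=\prod_\tau h_{jI},\qquad w_\tau=\prod_\tau\mu_j(I),\qquad D_\tau g(y)=\int g(x_{S(\tau)},y_{S(\tau)^c})\prod_\tau\rho_{jI}(dx_j).$$
The $h_\tau$ form a basis of a finite-dimensional space $\mathcal G$ containing $f$. We have $D_\sigma h_\tau=h_{\tau\setminus\sigma}$ if $\sigma\subset\tau$, and $D_\sigma h_\tau=0$ otherwise.

We recenter these products in the manner of Appell polynomials [3]:
$$H_\tau=\sum_{\sigma\subset\tau}\omega_{\tau\setminus\sigma}h_\sigma,\qquad\omega_\emptyset=1,\qquad\omega_\tau=-\sum_{\emptyset\ne\sigma\subset\tau}\omega_{\tau\setminus\sigma}\int h_\sigma\,dP\quad(\tau\neq\emptyset).\tag{6.2}$$
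Then $|\omega_\tau|\lesssim1$, and $\int H_\tau\,dP=0$ for $\tau\neq\emptyset$. The operators $D_\sigma$ act on the $H_\tau$ exactly as they do on the $h_\tau$. Since the change of basis is triangular, every $g\in\mathcal G$ has the expansion
$$g=\sum_\tau c_\tau(g)H_\tau,\qquad c_\tau(g)=\int D_\tau g\,dP.\tag{6.3}$$

The next lemma iterates the variance inequality, as in higher-order concentration arguments [1, 14].

**Lemma 6.1.** *If $P$ is regular, then $\|g\|_P^2\lesssim\sum_\tau w_\tau c_\tau(g)^2$ for all $g\in\mathcal G$.*

*Proof.* Since $P\le\Lambda P_S$, any bounded $u$ satisfies $(\int u\,dP-\int u\,dP_S)^2\le\Lambda\operatorname{Var}_{P_S}u$. Hence
$$\|u\|_{P_S}^2\le2\Big(\int u\,dP\Big)^2+(1+2\Lambda)\operatorname{Var}_{P_S}u.$$
Apply this to $u=D_\tau g$ and $S=S(\tau)$. For $|\tau|<q$ and $j\notin S$, orthogonality gives
$$\operatorname{Var}_{\mu_j}D_\tau g\le\sum_I\mu_j(I)\,(D_{\tau\cup\{(j,I)\}}g)^2.$$
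By (2.2), the quantities $E_k=\sum_{|\tau|=k}w_\tau\|D_\tau g\|^2_{P_{S(\tau)}}$ therefore satisfy
$$E_k\le2\sum_{|\tau|=k}w_\tau c_\tau(g)^2+CE_{k+1},\qquad k<q.$$
For $|\tau|=q$, the function $D_\tau g$ is the constant $c_\tau(g)$. Iterating from $E_0=\|g\|_P^2$ proves the lemma. ∎

### 6.2 A mixed-norm inequality

We use a restriction to polynomials in few variables; compare [12] for the Boolean cube. Let $F$ have order at most $q$, and let $\pi_j^0,\dots,\pi_j^k$ be probability measures on $[0,1]$. Define
$$Q(\theta)=\int F\,d\bigotimes_j\Big(\pi^0_j+\sum_{i=1}^k\theta_i(\pi^i_j-\pi^0_j)\Big),\qquad\theta\in\mathbb C^k.\tag{6.4}$$
Every factor has mass one, so $Q$ is a polynomial of degree at most $q$. For $\theta\in[0,1/k]^k$, the product is a probability measure. By equivalence of norms, the coefficients of any polynomial of degree at most $q$ are bounded by $C(k,q)$ times its supremum on this cube.

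A *type* is a sequence $l_*>l_1\ge\dots\ge l_k\ge0$ with $1\le k\le q$. A *placement* of this type is an array $\mathbf I=(I^i_j)_{i\le k,\,j\le p}$ with $I_j^i\in\mathcal D_{l_i}$. Given a real or complex array $c=(c_\tau)$, define the tensor
$$R^{\mathbf I}(j_1,\dots,j_k)=c_{\{(j_i,I^i_{j_i}):\,i\le k\}}$$
for distinct $j_1,\dots,j_k$, and set its other entries to zero.

Let $\|c\|_*$ be the least constant $b\ge|c_\emptyset|$ such that
$$\sum_j\Big(\sum_{\mathbf j:\ j_1\in A,\ j_i=j}|R^{\mathbf I}(\mathbf j)|^2\Big)^{1/2}\le b\,M_{l_1}(|A|)\tag{6.5}$$
for every type, placement, $i\le k$ and nonempty $A$. This is a norm. It depends only on the moduli $|c_\tau|$ and dominates each of them.

**Lemma 6.2.** *For every $y\in[0,1]^p$, we have $\|(D_\tau f(y))_\tau\|_*\lesssim1$.*

*Proof.* Fix a placement and $A$. Let $s^i_j\in\{-1,0,1\}$, with $s^1$ supported on $A$. Write $s^i_j\rho_{jI^i_j}=\pi_j^{i,+}-\pi_j^{i,-}$ for probability measures on $I_j^i$, chosen equal when $s_j^i=0$.

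For $\epsilon\in\{\pm\}^k$, let $Q_\epsilon$ be (6.4) with $F=f$, $\pi_j^0=\delta_{y_j}$ and $\pi^i_j=\pi_j^{i,\epsilon_i}$. Expanding the product shows that the coefficient of $\theta_1\cdots\theta_k$ in $\sum_\epsilon\epsilon_1\cdots\epsilon_kQ_\epsilon$ is
$$\sum_{\mathbf j}R^{\mathbf I}(\mathbf j)\,s^1_{j_1}\cdots s^k_{j_k}.\tag{6.6}$$

Pair the sign vectors that differ only in $\epsilon_1$. For $\theta\in[0,1/k]^k$, the two product measures can be coupled so that their samples differ only at coordinates $j\in A$, and only when both values lie in $I^1_j$. By (6.1), the paired polynomials differ by at most $2M_{l_1}(|A|)$ on the cube. Thus (6.6) is at most $CM_{l_1}(|A|)$ in modulus.

Now choose all $s^{i'}$ with $i'\ne i$ as independent random signs, keeping $s^1$ supported on $A$. Then choose $s^i$ to maximize (6.6). A form $U$ that is multilinear in $k-1$ independent sign vectors satisfies $\mathbb EU^4\le3^{k-1}(\mathbb EU^2)^2$, and hence $\mathbb E|U|\ge3^{-(k-1)/2}(\mathbb EU^2)^{1/2}$. Taking expectations gives (6.5). ∎

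### 6.3 Selecting leaves and covariates

**Lemma 6.3.** *Let $c$ be real with $\|c\|_*\le1$. There is a set $\mathcal K$ of $O(\eta^{-\kappa}\ell^{q+1})$ indices, involving $O(\eta^{-\nu}\ell^{q+1})$ covariates, such that*
$$\sum_{\tau\notin\mathcal K}w_\tau c_\tau^2\lesssim\eta^2\ell^{q+1}\tag{6.7}$$
*and*
$$\sum_{\tau\in\mathcal K}\sqrt{w_\tau}\,|c_\tau|\lesssim\eta^{1-\kappa/2}\ell^{q+1},\qquad\sum_{\tau\in\mathcal K}|c_\tau|\lesssim\eta^{1-\kappa}\ell^{q+1}.\tag{6.8}$$

*Proof.* Keep the empty index. Order the pairs of every other index by decreasing level, and treat one type at a time. If ties allow several orderings, we count all of them and keep the index when any is kept.

Fix a type, and write $m=2^{l_1}$ and $M=M_{l_1}$. In a *random placement*, the $I_j^i$ are independent with probabilities $\mu_j(I)$. An ordered index $\tau$ then appears in $R^{\mathbf I}$ with probability $w_\tau\ge(2m)^{-k}$.

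Since $2\alpha/r\le1$, the ratio $M(t)^2/t$ is nonincreasing. Let $N$ be the number of integers $t\ge1$ for which it exceeds $\eta^2$. For any placement, let $a_1\ge a_2\ge\cdots$ be the Euclidean norms of the slices of $R^{\mathbf I}$ in its first argument. By (6.5), $a_t\le M(t)/t$.

*Step 1: types with $N=0$.* Here $m^{-\alpha}\le\eta$. Splitting the sum at $t=m^2$ gives
$$\sum_ta_t^2\le\sum_tM(t)^2/t^2\lesssim m^{-2\alpha}(1+l_1).$$
Averaging over placements gives the same bound for $\sum w_\tau c_\tau^2$ over the type. We discard all these types, at total cost $O(\eta^2\ell^q)$. There are $O(\ell^q)$ remaining types.

*Step 2: a small block for each placement.* Suppose $N\ge1$. Splitting at $t=\eta^{-2}$ gives $\sum_{t>N}a_t^2\lesssim\eta^2\ell$. Also,
$$M(N)^2\le M(N+1)^2\le2N\eta^2.$$
Let $A_1$ label the $N$ largest slices, or all slices if $N>p$, and restrict the tensor to $j_1\in A_1$. By (6.5), its $t$th largest slice in any other argument has norm at most $M(N)/t$. The slices beyond the largest $N$ therefore have total squared norm at most $2\eta^2$.

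Consequently, outside a block $A_1\times\dots\times A_k$ with $|A_i|\le N$, the entries of $R^{\mathbf I}$ have sum of squares $O(\eta^2\ell)$. Write $U_j^i$ for the squared norm of the slice $j_i=j$ of the full tensor. For every placement, we obtain
$$\sum_{\mathbf j}\min\{R^{\mathbf I}(\mathbf j)^2,\eta^2N^{-k}\}\lesssim\eta^2\ell,\qquad\sum_j\min\{U^i_j,\eta^2/N\}\lesssim\eta^2\ell.\tag{6.9}$$

*Step 3: leaves.* Call $\tau$ *large* if $c_\tau^2>\eta^2N^{-k}$. Average the first inequality in (6.9) over placements. It shows that there are $O((Nm)^k\ell)$ large indices, and that the other indices contribute $O(\eta^2\ell)$ to (6.7).

The absolute entries inside the block sum to at most $N^{(k-1)/2}M(N)\lesssim\eta N^{k/2}$. The large entries outside it sum to $O(\eta N^{k/2}\ell)$. Averaging again,
$$\sum_{\tau\text{ large}}w_\tau|c_\tau|\lesssim\eta N^{k/2}\ell.\tag{6.10}$$

*Step 4: covariates.* The block depends on the placement, whereas we need a single set of covariates. Fix $i$. The quantity $U^i_j$ depends on the $i$th row of $\mathbf I$ only through $I_j^i$. Let $\bar U_j$ be its average over that interval. Given the other rows, we may choose all the $I_j^i$ to maximize their respective $U_j^i$ simultaneously. Therefore (6.9) also holds with $\bar U_j$ in place of $U_j^i$.

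The variable $\bar U_j$ is a nonnegative combination of products of indicators $\mathbb 1\{I^{i'}_{j'}=I\}$, one from each row $i'\ne i$. Two indicators from the same row are independent, disjoint or identical. The mean of their product is thus at most $2m$ times the product of their means. Hence
$$\mathbb E\bar U_j^2\le\Gamma(\mathbb E\bar U_j)^2,\qquad\Gamma=(2m)^{k-1}.$$
Put $b=\eta^2/(N\Gamma)$. Scale $\bar U_j$ down to have mean $\min\{\mathbb E\bar U_j,b\}$, and use $\min\{u,v\}\ge u-u^2/(4v)$. This gives
$$\mathbb E\min\{\bar U_j,\Gamma b\}\ge\tfrac34\min\{\mathbb E\bar U_j,b\}.$$
It follows that $\sum_j\min\{\mathbb E\bar U_j,b\}\lesssim\eta^2\ell$. The set $J_i=\{j:\mathbb E\bar U_j>b\}$ therefore has size $O(Nm^{k-1}\ell)$. The indices with $j_i\notin J_i$ contribute $\sum_{j\notin J_i}\mathbb E\bar U_j\lesssim\eta^2\ell$ to (6.7).

We keep the large indices with $j_i\in J_i$ for every $i$.

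*Step 5: exponents.* The inequality $M(N)^2/N>\eta^2$ implies
$$1\le N\le\eta^{-2},\qquad m\le N^{1/r}(\eta\sqrt N)^{-1/\alpha}.$$
The resulting bounds on $Nm$ and $Nm^{q-1}$ are powers of $N$, so they are largest at an endpoint. Thus $(Nm)^q\le\eta^{-\kappa}$ and $Nm^{q-1}\le\eta^{-\nu}$. Summing over types proves the two counts and (6.7). Finally, (6.8) follows from (6.10) and $w_\tau\ge(2m)^{-k}$. ∎

To finish the proof of (a), average Lemma 6.2 over $y\sim P$ to get $\|c(f)\|_*\lesssim1$. Apply Lemma 6.3 after rescaling, and put $g=\sum_{\tau\in\mathcal K}c_\tau(f)H_\tau$. Lemma 6.1 and (6.7) bound the error. Each summand is a combination of at most $3^q$ boxes of size at most $2q+1$, with bounded coefficients. Repeating each box a bounded number of times makes all coefficients at most one in modulus. ∎

## 7. Proof of Theorem 3.1(b)

Here $n^{-1/(2+\kappa)}\le\eta\le n^{-c}$. Thus $\ell\asymp L$, and $\eta^{-\kappa}L^C=o(n)$ for every fixed $C$.

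Let $P^\xi$ be the law of $X$ when the factor equals $\xi\in\mathbb R^d$. By Lemma 2.1, the $P^\xi$ with $|\xi|\le2$ are regular with common $\mu_j$ and a common constant. We use the rounding and Haar system of Section 6.1. Write $c_\tau(\xi)$, $\omega_\tau(\xi)$ and $H_\tau^\xi$ for the quantities in (6.2)–(6.3) under $P^\xi$.

Decompose $W=W_0+\Lambda^{-1/2}G$, where $G$ is standard Gaussian and independent of $W_0\sim\mathcal N(0,\Sigma-\Lambda^{-1}I)$.

### 7.1 One index set for all values of the factor

**Lemma 7.1.** *Let $F$ have order at most $q$, and let $w\in\mathbb R^p$. The map $\xi\mapsto\mathbb EF(\varphi(B\xi+w+\Lambda^{-1/2}G))$ extends to an entire function of $\zeta\in\mathbb C^d$, with modulus at most $C\|F\|_\infty e^{C|\zeta|^2}$.*

*Proof.* The Gaussian density is entire in its mean. At $\zeta$, the law of each coordinate becomes a complex measure of mass one and total variation at most $\Gamma=e^{C|\zeta|^2}$. Such a measure can be written as
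$$\pi^0+\Gamma(\pi^1-\pi^2)+\mathrm i\Gamma(\pi^3-\pi^4)$$
with probability measures $\pi^i$. The extension therefore equals the polynomial (6.4) at $\theta=\Gamma(1,-1,\mathrm i,-\mathrm i)$. Its modulus is at most $C\|F\|_\infty\Gamma^q$. ∎

Compose $y\mapsto(D_\tau f(y))_\tau$ with any linear functional of norm one for $\|\cdot\|_*$. The result has order at most $q$ and is bounded by Lemma 6.2. Applying Lemma 7.1 and averaging over $W_0$ gives $\|c(\zeta)\|_*\lesssim e^{C|\zeta|^2}$.

By Cauchy's estimates, a Taylor coefficient $c^{(\mathbf k)}$ of total degree $k$ satisfies $\|c^{(\mathbf k)}\|_*\lesssim C_1^k/\sqrt{k!}$. Define an envelope by
$$\bar c_\tau=\sum_{\mathbf k\in\mathbb N_0^d}(2C_1)^{-k}\sqrt{k!}\;|c_\tau^{(\mathbf k)}|.$$
Because $\|\cdot\|_*$ depends only on moduli,
$$\|\bar c\|_*\lesssim1,\qquad|c_\tau(\zeta)|\lesssim\bar c_\tau e^{C|\zeta|^2}.$$

Apply Lemma 6.3 to $\bar c$, obtaining indices $\mathcal K$ on a covariate set $J$. Omit any index with $\bar c_\tau=0$. Set
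$$g(x,\xi)=\sum_{\tau\in\mathcal K}c_\tau(\xi)H^\xi_\tau(x)=\sum_{\tau\in\mathcal K}\sum_{\sigma\subset\tau}a_{\tau\sigma}(\xi)h_\sigma(x),\qquad a_{\tau\sigma}=c_\tau\omega_{\tau\setminus\sigma}.$$
Lemma 6.1 gives
$$\|f-g(\cdot,\xi)\|^2_{P^\xi}\lesssim\eta^2L^{q+1},\qquad|\xi|\le2.\tag{7.1}$$

For $|S|\le q$, the continued density of $Z_S$ has modulus at most $Ce^{C|\zeta|^2}$ times the $\mathcal N(0,8\Lambda I)$ density. Hence $|\int h_\sigma\,dP^\zeta|\lesssim w_\sigma e^{C|\zeta|^2}$ and $\|h_\sigma\|_P^2\lesssim w_\sigma$. By (6.2), each $a_{\tau\sigma}$ is entire, with
$$|a_{\tau\sigma}(\zeta)|\lesssim\bar c_\tau w_{\tau\setminus\sigma}e^{C|\zeta|^2}.\tag{7.2}$$

### 7.2 Recovering the factor

We estimate $\xi$ by a weighted average, as in [11], but use only a small pool of covariates.

After deleting $o(p)$ rows, we still have $B'B\succeq(p/2\Lambda)I$. Every unit vector then has inner product at least $(2\Lambda)^{-1/2}$ in modulus with some remaining row. We can thus select $d$ rows greedily to form a matrix with bounded inverse. Repeat this on disjoint rows outside $J$, and average the inverses. We obtain a set $J'$ and bounded vectors $u_j\in\mathbb R^d$ such that
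$$n'=|J'|\asymp\eta^{-\nu}L^{q+3},\qquad\frac1{n'}\sum_{j\in J'}u_jb_j'=I_d.$$

Since the $\varphi_j$ are injective, $\hat\xi=\frac1{n'}\sum_{J'}u_jZ_j$ is a function of $X$. The error $\Delta=\hat\xi-\xi$ is centered Gaussian with covariance at most $(C/n')I$. Its conditional covariance given $W_0$ is at least $(c/n')I$, by the last display and Cauchy–Schwarz. Choose $\delta_0=C\sqrt{L/n'}\lesssim\eta$ so that $\mathbb P(|\Delta|>\delta_0)\le n^{-3}$.

Writing $x_j=\varphi_j(z_j)$, define
$$E=\Big\{x:\ \frac1{n'}\sum_{j\in J'}e^{|z_j|}\le C_2\Big\}.$$
Outside an event of probability $n^{-2}$, all these $|Z_j|$ are at most $C\sqrt L$. After clipping them at that level, the average has bounded mean and Lipschitz constant $n^{o(1)}/\sqrt{n'}\le n^{-c}$. Gaussian concentration, conditionally on $\xi$, gives $P(E^c)\lesssim n^{-2}$ for a large enough $C_2$.

We claim that
$$\int_E\big(f(x)-g(x,\hat\xi(x))\big)^2dP\lesssim\eta^2L^{q+1+d/2}.\tag{7.3}$$
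On $E$, the vector $\hat\xi$ is bounded and $|g(x,\hat\xi)|\lesssim|\mathcal K|\le n$. The event $|\Delta|>\delta_0$ therefore contributes $O(1/n)$ and can be ignored.

Condition on $\xi$, and let $F(w,z_J,\xi)=\mathbb E_\xi[f(X)\mid W_0=w,Z_J=z_J]$. Lemma 7.1, applied to the coordinates outside $J$, shows that $F$ is $C$-Lipschitz in $\xi$ on $|\xi|\le2$. Since $g(X,\xi)$ is a function of $Z_J$, orthogonal projection and (7.1) give
$$\mathbb E_\xi(f-F)^2+\mathbb E_\xi(F-g)^2\lesssim\eta^2L^{q+1},\qquad|\xi|\le2.\tag{7.4}$$
Thus replacing $f$ by $F(W_0,Z_J,\xi)$, and then by $F(W_0,Z_J,\hat\xi)$, stays within the bound (7.3). It remains to compare $F$ and $g$ at $\hat\xi$.

Let $U(w,G_J,\xi)$ denote $(F-g)^2$ evaluated at $z_J=B_J\xi+w_J+\Lambda^{-1/2}G_J$. The remaining squared error is
$$U(W_0,G_J-v,\xi+\Delta),\qquad v=\Lambda^{1/2}B_J\Delta,\qquad |v|^2\lesssim|J|\delta_0^2\lesssim1/L.$$

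First take $\Delta$ deterministic with $|\Delta|\le\delta_0$. The likelihood ratio of the shift by $v$ has $t$th moment $e^{t(t-1)|v|^2/2}$. Hölder's inequality with $t=L$, the bound $U\lesssim n^2$ and (7.4) at $\xi+\Delta$ yield
$$\mathbb EU(W_0,G_J-v,\xi+\Delta)\lesssim n^{2/L}(\eta^2L^{q+1})^{1-1/L}\lesssim\eta^2L^{q+1}.$$
The actual $\Delta$ is independent of $G_J$ given $W_0$, and its conditional density is at most $C(n')^{d/2}$. Integrating over the ball of radius $\delta_0$ costs a factor $CL^{d/2}$. This proves (7.3).

### 7.3 Returning to boxes

We convert $g(x,\hat\xi(x))$ into a forest by a Poisson version of Maurey's sampling argument [21].

Let $s_t(z)=\mathbb 1\{z>t\}$ for $t>0$ and $s_t(z)=-\mathbb 1\{z<t\}$ for $t<0$, so that $z=\int s_t(z)\,dt$. By monotonicity, $s_t(z_j)$ is a signed half-space indicator in $x_j$.

Write the Taylor series of $a_{\tau\sigma}$ using symmetric $k$-linear forms $a^{(k)}_{\tau\sigma}$. By (7.2), Cauchy's estimates and polarization, their norms are at most $\bar c_\tau w_{\tau\setminus\sigma}C^{k+1}/\sqrt{k!}$. Substituting the definition of $\hat\xi$ gives
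$$g(x,\hat\xi(x))=\int\beta(\chi)\,b_\chi(x)\,d\chi,\qquad b_\chi=h_\sigma\prod_{i\le k}s_{t_i}(z_{j_i}),\qquad\beta(\chi)=a^{(k)}_{\tau\sigma}(u_{j_1},\dots,u_{j_k}).$$
Here $\chi=(\tau,\sigma,k,\mathbf j,t)$. The measure $d\chi$ is counting measure on $(\tau,\sigma,k)$, uniform probability on $\mathbf j\in(J')^k$, and Lebesgue measure on $t\in\mathbb R^k$.

For $x\in E$,
$$\mathbb E_{\mathbf j}\int e^{\|t\|_1}\prod_i|s_{t_i}(z_{j_i})|\,dt\le C_2^k.\tag{7.5}$$
Restricting the representation to $\|t\|_1\le3L$ therefore changes it by $O(n^{-3}|\mathcal K|)$ on $E$. On this restricted space, draw a Poisson process with intensity
$$\lambda(\chi)=|\beta(\chi)|+n_\tau4^{-k}e^{-\|t\|_1},\qquad n_\tau=\eta^{-1-\kappa/2}\,\bar c_\tau\sqrt{w_\tau}.$$
Let $\tilde g$ be the sum of $(\beta/\lambda)(\chi)\,b_\chi$ over its points. Its coefficients have modulus at most one, and its mean is the restricted integral. By (7.5) and (6.8),
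$$\int_E\operatorname{Var}\tilde g(x)\,dP=\int_E\int\frac{\beta^2b_\chi^2}{\lambda}\,d\chi\,dP\lesssim\sum_{\tau\in\mathcal K}\frac{\bar c_\tau^2w_\tau}{n_\tau}\lesssim\eta^2L^{q+1}.$$

Each $b_\chi$ consists of at most $2^q$ boxes of size at most $2q+k+1$. The set $\{\|t\|_1\le3L\}$ has volume $(6L)^k/k!$. Using (6.8) again, the expected total size is at most a constant times
$$\sum_{\mathcal K}n_\tau+\sum_{\mathcal K}\bar c_\tau\sum_k\frac{(CL)^k}{(k!)^{3/2}}\lesssim\eta^{-\kappa}L^{q+1}\big(1+\eta e^{CL^{2/3}}\big)\lesssim\eta^{-\kappa}L^{q+1}.$$
By Markov's inequality, some realization meets both the error and size bounds, up to constants. It uses only the covariates in $J\cup J'$. Together with (7.3), this proves (b). ∎

## 8. Proof of Theorem 4.1

We follow the prior-mass and sieve scheme of [13, 23]. Put $\eta=\varepsilon_n$ and $\delta^2=\eta^2L^{q+d+4}$. By (2.3),
$$\eta^{-\kappa}\le n\eta^2,\qquad\eta^{-\nu}\log p\le n\eta^2.$$

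### 8.1 Prior mass

Take the $(K,V)$-forest $g$ from Theorem 3.1, with $E=[0,1]^p$ in case (a). With probability tending to one, all design points lie in $E$ and, by Markov's inequality, $\|g-f_0\|_n\le\delta/2$.

Discard boxes containing no observations. For each remaining box, impose its half-spaces successively, skipping those that remove no further observations. Each cut agrees on the data with a split at an observed value. We obtain a valid tree with no more leaves than the size of the box, and one leaf contains exactly the observations in the box. Thus $g$ agrees on the data with a valid ensemble having at most $K\le n$ leaves and heights in $[-1,1]$. If no box remains, use a single leaf of height zero.

A subset containing the required covariates has prior probability at least $e^{-CV\log p}$. There are at most $(4sn)^k$ trees with $k$ leaves on $s$ covariates. Steps (P2)–(P4) therefore select our trees with probability at least $e^{-CKL}$. The same lower bound holds for all heights falling within $n^{-2}$ of their targets. Hence
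$$\Pi(\|f-f_0\|_n\le\delta)\ge e^{-C(KL+V\log p)}\ge e^{-n\delta^2}.$$

The log-likelihood ratio is
$$\mathcal L(f)=\sum_ie_i(f-f_0)(X_i)-\tfrac n2\|f-f_0\|_n^2.$$
Average it over the prior restricted to this ball. The random term is then centered Gaussian with variance at most $n\delta^2$. By Jensen's inequality, with probability tending to one,
$$\int e^{\mathcal L}\,d\Pi\ge e^{-2n\delta^2}.\tag{8.1}$$

### 8.2 The sieve

From (P3), $\mathbb E[\exp(\sum_tK^t-T)\mid T]\le e^{e\lambda_0}$. Together with (P1) and (P2), this gives
$$\Pi\Big(\sum_tK^t>k\Big)\lesssim e^{-ck},\qquad\Pi(|\mathcal S|>s)\lesssim p^{-a_0s}.$$
Let the sieve consist of forests with at most $k_n=Cn\delta^2$ leaves and $s_n=Cn\delta^2/\log p$ covariates. For large $C$, its complement has prior mass at most $e^{-4n\delta^2}$. Since $e^{\mathcal L(f)}$ has conditional mean one, the integral of $e^{\mathcal L}$ over the complement is at most $e^{-3n\delta^2}$ with probability tending to one.

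On any $2n$ points, even with arbitrary thresholds, the sieve is contained in a union of at most
$$(p+1)^{s_n}(Cs_nn)^{k_n}\le e^{Cn\delta^2L}\tag{8.2}$$
linear spaces of dimension at most $k_n$. Add $f_0$ to each space and apply a union bound to the chi-squared norms of the projected errors. With probability tending to one, throughout the sieve,
$$\mathcal L(f)\le Cn\delta\sqrt L\,\|f-f_0\|_n-\tfrac n2\|f-f_0\|_n^2.$$
This is at most $-3n\delta^2$ when $\|f-f_0\|_n>C'\delta\sqrt L$. By (8.1), all but $2e^{-n\delta^2}$ of the posterior mass lies in the sieve and within this distance of $f_0$.

### 8.3 The population norm

Theorem 11.2 of [15] states that, for a class $\mathcal H$ of functions bounded by $b$,
$$\mathbb P\big(\exists h\in\mathcal H:\|h\|_P>2\|h\|_n+t\big)\le3\,\mathbb EN_2\big(\sqrt2t/24,\mathcal H,X_1^{2n}\big)\,e^{-nt^2/(288b^2)},$$
where $N_2$ is the empirical $L_2$ covering number on $2n$ independent points.

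Apply this to the functions $\bar f-f_0$, with $f$ in the sieve and arbitrary thresholds. Within each space in (8.2), round the clipped values to multiples of $1/n$. The result is determined by an arrangement of $O(n^2)$ hyperplanes, so at most $(Cn^2)^{k_n}$ vectors arise. The log-covering number at radius $1/n$ is therefore $O(n\delta^2L)$.

With probability tending to one, we obtain $\|\bar f-f_0\|_P\le2\|f-f_0\|_n+C\delta\sqrt L$ throughout the sieve. Since $\delta\sqrt L=o(\varepsilon_nL^{3+(q+d)/2})$, the concentration statement follows. The exceptional posterior mass is at most $2e^{-n\delta^2}=o(\varepsilon_n)$, so convexity gives the statement about the mean. ∎

## 9. Proof of Theorem 4.2

We use Fano's inequality in the following form. Suppose $H\ge16$ functions are $2t$-separated in $\|\cdot\|_P$ and satisfy $n\|f\|_P^2/2\le(\log H)/4$. Then every estimator has error at least $t$ with probability at least $1/2$ under one of them. Our functions depend only on the uniform covariates.

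Given a small $\eta$, consider the two choices
$$(N,m)=(1,\lfloor\eta^{-1/\alpha}\rfloor)\qquad\text{and}\qquad N=\lfloor\eta^{-2}\rfloor,\ \ m=\lfloor N^{1/r}\rfloor.$$
At least one has $(Nm)^q\asymp\eta^{-\kappa}$, and at least one has $Nm^{q-1}\asymp\eta^{-\nu}$. Both satisfy $\eta\sqrt N\le\min\{1,(N^{1/r}/m)^\alpha\}$. Since $\min\{1,t\}\le t^\alpha$, a function of order at most $q$ belongs to $\mathcal F$ if
$$|f|\le\eta\sqrt N/2,\qquad|f(x)-f(x')|\le\eta\sqrt N\,mN^{-1/r}\|x-x'\|_r.\tag{9.1}$$
For $1\le k\le m$, let $\psi_k(t)=\sin(2\pi mt)\,\mathbb 1\{(k-1)/m\le t\le k/m\}$.

### 9.1 The first term

Take $\eta=n^{-1/(2+\kappa)}$ and the choice with $D=(Nm)^q\asymp\eta^{-\kappa}$. Select $q$ disjoint groups of $N$ covariates. Let $v^i(x)\in\mathbb R^{Nm}$ list the values $\psi_k(x_j)$ for $j$ in group $i$. This vector has at most $N$ nonzero entries, and
$$|v^i(x)|\le\sqrt N,\qquad|v^i(x)-v^i(x')|\le2\pi mN^{1/2-1/r}\|x-x'\|_r.$$

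We use random signs as in the Kahane–Salem–Zygmund inequality [17]. Call a tensor $\Xi\in\{\pm1\}^D$ *good* if
$$|\Xi(v^1,\dots,v^q)|\le C\sqrt{NL}\prod_i|v^i|$$
for all vectors with at most $2N$ nonzero entries. There are at most $n^{CN}$ choices of supports, each with nets of size $C^N$ at constant mesh. Hoeffding's inequality and a union bound show that at least half of all tensors are good.

For good $\Xi$ and small $c$, the function
$$f_\Xi(x)=c\,\eta N^{-q/2}L^{-1/2}\,\Xi(v^1(x),\dots,v^q(x))$$
satisfies (9.1), as one sees by changing one argument at a time.

A Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of all tensors. We can thus select at least $e^{D/8}/2$ good tensors at mutual distance at least $D/4$. The $D$ products in $f_\Xi$ are orthogonal, each with squared norm $(2m)^{-q}$. The selected functions therefore have squared norms and squared distances of order $\eta^2/L$. Since $n\eta^2/L=o(D)$, Fano's inequality gives the lower bound $c\eta/\sqrt L$.

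### 9.2 The second term

Take $\eta=(n^{-1}\log p)^{1/(2+\nu)}$ and the choice with $V=Nm^{q-1}\asymp\eta^{-\nu}$. We sum smooth versions of the address functions used in [10, 20].

Reserve covariates $x_{i,t}$ for $i\le N$ and $t<q$. Give each of the $V$ pairs $(i,\mathbf k)$, $\mathbf k\in\{1,\dots,m\}^{q-1}$, its own pool of $p'=\lfloor p/(4V)\rfloor$ further covariates. Since $V\lesssim n^{\nu/(2+\nu)}$ and $p\ge n$, these covariates are available and $\log p'\asymp\log p$. For a choice $w(i,\mathbf k)$ of one covariate from each pool, set
$$f_w(x)=\frac{c\eta}{\sqrt N}\sum_{i\le N}\sum_{\mathbf k}\sin(2\pi x_{w(i,\mathbf k)})\prod_{t<q}\psi_{k_t}(x_{i,t}).$$

For each $i$, at most one $\mathbf k$ contributes at any point. The inner sum is thus bounded by one and is $2\pi qm$-Lipschitz in the supremum norm of its own covariates. Different $i$ use disjoint covariates, so Hölder's inequality gives (9.1) for small $c$.

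Distinct terms are orthogonal, each with squared norm $c^22^{-q}\eta^2/V$. A greedy packing gives at least $(p'/4)^{V/2}$ choices of $w$ that differ pairwise in at least $V/2$ places. Their squared norms and squared distances are of order $c^2\eta^2$. As $n\eta^2\asymp V\log p'$, Fano's inequality applies for small $c$ and gives a lower bound of order $\eta$. The larger of the two bounds proves the theorem. ∎

## 10. Proof of Lemma 2.1

It suffices to verify Definition 2.2 on $\mathbb R^p$ and then push all measures forward by $\varphi$.

We first recall the spectral gap of the Gaussian Gibbs sampler (see [2]). For a Gaussian vector with precision matrix $\Theta$,
$$\operatorname{Var}g\le\frac{\lambda_{\max}(\Theta)}{\lambda_{\min}(\Theta)}\sum_j\mathbb E\operatorname{Var}(g\mid Z_{-j}).\tag{10.1}$$
To see this, standardize $Z$. Conditioning on $Z_{-j}$ then averages along the normalized $j$th column $v_j$ of $\Theta^{1/2}$. On the $k$th Wiener chaos, $k\ge1$, this operator is
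$$(I-v_jv_j')^{\otimes k}\preceq(I-v_jv_j')\otimes I^{\otimes(k-1)}.$$
Since $\sum_jv_jv_j'\succeq(\lambda_{\min}/\lambda_{\max})I$, inequality (10.1) follows.

Suppose first that $m=0$, and put $a=1/(4\Lambda)$. Define
$$dP_S=A_S^{-1}e^{a|z_S|^2}dP,\qquad A_S=\det(I-2a\Sigma_{SS})^{-1/2}\in[1,2^{q/2}].$$
Then $P\le2^{q/2}P_S$. Moreover, $P_S$ is Gaussian, and its precision matrix has spectrum in $[1/(2\Lambda),\Lambda]$.

Let $|S|<q$ and $j\notin S$, and let $u=u(z_{-j})$ be the conditional mean of $Z_j$ under $P_S$. The conditional density is at most $Ce^{-a(z_j-u)^2}$. By Jensen's inequality, the marginals of $z_{-j}$ satisfy
$$dP^{-j}_{S\cup\{j\}}\ge2^{-q/2}e^{au^2}dP_S^{-j}.$$
Using $(z_j-u)^2+u^2\ge z_j^2/2$, we obtain
$$P_S\le C\,\mathcal N(0,4\Lambda)\otimes P^{-j}_{S\cup\{j\}}.$$
With $\mu_j=\mathcal N(0,4\Lambda)$, it follows that
$$\mathbb E_{P_S}\operatorname{Var}(g\mid Z_{-j})\le\int\Big(g-\int g\,d\mu_j\Big)^2dP_S\le C\int\operatorname{Var}_{\mu_j}g\;dP_{S\cup\{j\}}.$$
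The terms $j\in S$ in (10.1) vanish when $g$ does not depend on $z_S$, so (2.2) holds. For general $m$, translate all measures and use $\mathcal N(m_j,4\Lambda)\le C\mathcal N(0,8\Lambda)$. ∎
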